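# Risk Tail Bounds for On-Line Algorithms with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic rule that selects one hypothesis from the ensemble of an arbitrary on-line algorithm run on i.i.d. data. Its risk is bounded by the average on-line loss plus a deviation term with no logarithm of the sample size. The loss must be nonnegative, and the rule is given a bound on its tails, but the loss need not be bounded, convex, or of finite variance. We also prove lower bounds for convex classes of loss distributions, and show that selection by validation has a higher price when the variance is unknown.

## 1 Introduction

Let $M_n$ be the average loss of an on-line algorithm on $n$ i.i.d. examples. For losses in $[0,1]$, Cesa-Bianchi and Gentile [2, Theorem 4] select a hypothesis from the algorithm's ensemble whose risk is, with high probability, at most
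$$M_n+O\Big(\frac{\ln^2 n}{n}+\sqrt{\frac{M_n\ln n}{n}}\Big).$$
This paper removes both the boundedness assumption and the logarithms. Put $L=\ln(8/\delta)$ and let $n\ge CL$, where $C$ denotes a universal constant that may change from line to line. Suppose the loss is nonnegative, and its variance under each hypothesis is at most $\sigma^2+\nu\cdot\mathrm{risk}$, with $\sigma,\nu$ known. Then our rule returns $\widehat H$ such that, with probability at least $1-\delta$,
$$\mathrm{risk}(\widehat H)\le M_n+C\Big(\sqrt{\frac{(\sigma^2+\nu M_n)L}{n}}+\frac{(\nu+M_n)L}{n}\Big).\tag{1}$$
Losses in $[0,1]$ are the case $\sigma=0$, $\nu=1$. If only a known bound on the $p$-th central moment is available, with $1<p\le2$, the deviation is of order $(L/n)^{1-1/p}+M_nL/n$.

Both bounds follow from Theorem 4, which is stated for a general tail envelope. The theorem cannot be improved substantially for any convex class of loss distributions that contains the zero loss. For $\delta\le10^{-6}$, and at each fixed risk level $R$ up to half of a mean attained in the class, its deviation is optimal up to a constant factor and an additive $O(RL/n)$ (Theorem 7). Knowledge of the tails matters too. Consider rules that see only the sample and the losses on it, and that do not know the variance $\sigma^2$. For them, a leading term $(1+\gamma)M_n$ costs a deviation of order $\sigma\sqrt{L/(\gamma n)}$, when $C\max\{\delta,L/n\}\le\gamma\le1$ (Theorem 8). We have not optimized the constants, and they are large.

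The proof has two parts. We first compare $M_n$ with the average of the risks capped at a level $R$. We then select a hypothesis that competes with all the low quantiles of these risks. To avoid a union bound over the ensemble, the rule draws from a shortlist, and the order of the examples supplies the randomness for the draw.

Selection from an on-line ensemble goes back to Littlestone [3], who treated mistake-bounded learners. It was extended to bounded losses in [1] and sharpened in [2], which is the closest earlier work. Other conversions bound the average risk [4], combine several hypotheses [5], use exp-concavity [6], or bound the expected risk [7]. For heavy tails, Holland [8] selects among independent runs of a convex optimizer by robust validation. We know of no earlier bound with leading term $M_n$ for selection from an arbitrary ensemble under heavy tails.

Several of our tools are borrowed. We use the median-of-means estimator (see [9]), and Dijkstra's method [12] for obtaining a fair roulette from cyclic shifts. Randomness is also extracted from the order of the input in [13]. The trade-off between rare and good candidates follows Levin's work investment strategy (see [15]). Our measure of tail size, and the trimming and tilting in Lemma 6, are close to those used by Dang, Lee, Song and Valiant [10] for estimating a single mean.

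**Notation.** The examples $Z_t=(X_t,Y_t)$ are i.i.d. in a standard Borel space, on which we fix a measurable total order. For tuples of attributes, the lexicographic order will do. We write $\ell(h,z)\ge0$ for the loss of $h$ on $z$, and $\mathrm{risk}(h)=\mathbb E\,\ell(h,Z)$. An on-line algorithm produces $H_0,\dots,H_{n-1}$, where $H_t$ is measurable with respect to $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. Set
$$r_t=\mathrm{risk}(H_t),\qquad \ell_t=\ell(H_t,Z_{t+1}),\qquad M_n=\frac1n\sum_{t=0}^{n-1}\ell_t .$$
All the $r_t$ are assumed finite. Throughout, $0<\delta<1$, $L=\ln(8/\delta)$ and $\beta=L/n$.

## 2 A bound on the capped average risk

The *width* of an integrable random variable $\xi\ge0$, or of its law, is
$$w(\xi)=\min_{0\le b\le\infty}\Big\{\sqrt{\beta\,\mathrm{Var}(\xi\wedge b)}+\mathbb E(\xi-b)_+\Big\}.$$
The minimum is attained, by continuity in $b$. The endpoints give $w(\xi)\le\mathbb E\xi$ and $w(\xi)\le\sqrt{\beta\,\mathrm{Var}\,\xi}$. For a hypothesis $h$, let $w(h)$ be the width of $\ell(h,Z)$, and let $b(h)$ be the smallest minimizer.

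An *envelope* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ such that $\psi(r)/r$ is nonincreasing on $(0,\infty)$. Such a function is continuous on $(0,\infty)$. Our only assumption on the tails is
$$w(H_t)\le\psi(r_t)\quad\text{almost surely, for all }t.\tag{2}$$
For $0\le\alpha<1$, we call $\psi$ *$\alpha$-regular* if $\psi(r)/r^\alpha$ is nonincreasing. The case $\alpha=1/2$ gives the *sub-root* functions of [14]. Let
$$\Delta(r)=\psi(r)+\beta r,\qquad D(R)=\frac1n\sum_{t=0}^{n-1}(R-r_t)_+ .$$
Then $R-D(R)$ is the average of the capped risks $r_t\wedge R$. Note that $\Delta(cr)\le c\Delta(r)$ for $c\ge1$.

The following lemma controls any number of martingales, provided that only one of them moves at each step. It is a one-sided relative of Pinelis' inequality for vector martingales [11].

**Lemma 1.** *For $0\le t<n$, let $\zeta_t\le1$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[\zeta_t\mid\mathcal F_t]=0$ and $\mathbb E[\zeta_t^2\mid\mathcal F_t]\le\beta$. Let $i_t$ be an $\mathcal F_t$-measurable integer. Then*
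$$\mathbb P\Big(\exists i:\ \sum_{t:\,i_t=i}\zeta_t>3L\Big)\le2e^{-L}.$$

*Proof.* Let $S_{i,t}$ be the sum of the $\zeta_s$ with $s<t$ and $i_s=i$. Put $f(x)=e^x-1-x\ge0$ and $\Phi_t=1+\sum_if(S_{i,t})$. Since $e^x\ge2x$, we have $e^{S_{i,t}}\le2(1+f(S_{i,t}))\le2\Phi_t$ for every $i$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]=e^{S_{i_t,t}}\,\mathbb E[e^{\zeta_t}-1\mid\mathcal F_t]\le2\beta\Phi_t .$$
Hence $\mathbb E\Phi_n\le e^{2L}$. The event in the statement implies $\Phi_n\ge e^{3L}/2$, and Markov's inequality applies. ∎

The next result plays the role of Proposition 2 in [2].

**Proposition 2.** *Assume (2) and $\beta\le1/4$.*

*(a) For each fixed $R>0$, with probability at least $1-2e^{-L}$,*
$$R\le M_n+4\Delta(R)+D(R).$$

*(b) If $\psi$ is $\alpha$-regular then, with probability at least $1-4e^{-L}$,*
$$R\le M_n+\frac{63}{1-\alpha}\Delta(R)+2D(R)\qquad\text{for all }R\ge0 .$$

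*Proof.* Let $\xi_t=\mathbb E[\ell_t\wedge b(H_t)\mid\mathcal F_t]-\ell_t\wedge b(H_t)$. These are martingale differences. By (2) and the nonnegativity of the loss,
$$\xi_t\le r_t,\qquad\mathbb E[\xi_t^2\mid\mathcal F_t]\le\psi(r_t)^2/\beta,\qquad\ell_t\ge r_t-\psi(r_t)-\xi_t.\tag{3}$$

(a) Put $\theta_t=\min\{1,R/r_t\}$, with $\theta_t=1$ if $r_t=0$. Then $\theta_tr_t=r_t\wedge R$ and $\theta_t\psi(r_t)\le\psi(R)$. So Lemma 1 applies to $\zeta_t=\beta\theta_t\xi_t/\Delta(R)$, with a constant label. Outside its exceptional event, $\sum_t\theta_t\xi_t\le3n\Delta(R)$, and therefore
$$nM_n\ge\sum_t\theta_t\ell_t\ge n\big(R-D(R)\big)-4n\Delta(R).$$

(b) Group the trials into *cells* $I_i=\{t:2^{i-1}<r_t\le2^i\}$, $i\in\mathbb Z$. Apply Lemma 1 with label $i$ and $\zeta_t=\beta\xi_t/\Delta(2^i)$ for $t\in I_i$, taking $\zeta_t=0$ if $r_t=0$. By (3), with probability at least $1-2e^{-L}$,
$$\sum_{t\in I_i}\ell_t\ge\sum_{t\in I_i}r_t-4n\Delta(2^i)\qquad\text{for all }i.\tag{4}$$

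Call the cell $I_i$ *narrow* if $\psi(2^i)\le\beta2^{i-1}$. Let $E_t$ be the event that $t$ lies in a narrow cell and $\ell_t<r_t/2$. In a narrow cell $\psi(r_t)\le\beta r_t\le r_t/4$, so $E_t$ implies $\xi_t>r_t/4$. Chebyshev's inequality gives $\mathbb P(E_t\mid\mathcal F_t)\le16\beta$. Apply Lemma 1 to $\zeta_t=(\mathbf 1_{E_t}-\mathbb P(E_t\mid\mathcal F_t))/4$. With probability at least $1-2e^{-L}$, at most $16L+12L=28L$ of the events $E_t$ occur.

Assume both conclusions hold. The case $R=0$ is trivial, so let $2^{j-1}<R\le2^j$. We split the trials into four groups.

- If $r_t\le2^{j-2}$, then $r_t<R/2$, and so $\ell_t\ge0\ge R-2(R-r_t)_+$.

- Let $I=I_{j-1}\cup I_j\cup I_{j+1}$. Since $\Delta(2^{j-1})+\Delta(2^j)+\Delta(2^{j+1})\le7\Delta(R)$, inequality (4) gives
$$\sum_{t\in I}\ell_t\ge\sum_{t\in I}\big(R-(R-r_t)_+\big)-28n\Delta(R).$$

- In the narrow cells with $i\ge j+2$ we have $r_t>2R$. All but at most $28L$ of these trials have $\ell_t\ge R$. Their total loss is thus at least $R$ times their number, minus $28n\beta R$.

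- If $i\ge j+2$ and $I_i$ is not narrow, then $\Delta(2^i)\le3\psi(2^i)$. Multiply (4) by $R/2^{i-1}\le1$, and use $\ell_t\ge0$ and regularity:
$$\sum_{t\in I_i}\ell_t\ge|I_i|R-24n\frac{R}{2^i}\psi(2^i)\ge|I_i|R-24n\,\psi(R)\Big(\frac R{2^i}\Big)^{1-\alpha}.$$
The subtracted terms sum over $i$ to at most $24n\psi(R)/(2^{1-\alpha}-1)\le35n\psi(R)/(1-\alpha)$.

Adding the four estimates proves (b). ∎

## 3 Selecting a hypothesis when the loss is unbounded

By Proposition 2, it is enough to find a hypothesis whose risk $R$ satisfies $D(R)\le C\Delta(R)$. The rule first picks one finalist for each of $O(\ln n)$ validation lengths, and then compares the finalists.

If $n<45L$, the rule returns $H_0$. Otherwise, let $B$ be the least odd integer with $B\ge8L$, so that $17\le B\le9L$. Let $K$ be the largest power of two with $5BK\le n$. Then
$$n<10BK,\qquad 1/90<\beta K\le1/40 .$$
For each $k\in\{1,2,4,\dots,K\}$, put $T=n-3Bk$, and let $p$ be the least prime in $(Bk,2Bk]$, which exists by Bertrand's postulate. The *candidates* are $H_0,\dots,H_T$, and there are at least $p$ of them.

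1. Split $Z_{T+1},\dots,Z_{T+Bk}$ into $B$ consecutive blocks of length $k$. The *score* of a candidate is the median of its $B$ average losses on these blocks.
2. List the $p$ candidates of smallest score, breaking ties by index, and number them $0,\dots,p-1$.
3. Call the next $p$ examples the *seed*. Let $u\in\{0,\dots,p-1\}$ be the first cyclic shift that makes the seed lexicographically least. The *finalist* $G_k$ is entry $u$ of the list, and $e_k$ is its score.

These steps do not use $\psi$. Now put
$$x_k=K/k,\qquad a_k=152\,x_k^{1/2+4/B},\qquad U_k=\sup\{r\ge0:\ r-a_k\psi(r)\le e_k\}\in[0,\infty].$$
The selected hypothesis $\widehat H$ is the finalist with the smallest $U_k$, with ties going to the largest $k$. The rule is deterministic and, like that of [2], evaluates $O(n^2)$ losses.

**Lemma 3.** *Assume (2) and $n\ge45L$. With probability at least $1-e^{-L}$, every $k$ satisfies*
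$$|e_k-\mathrm{risk}(G_k)|\le a_k\psi(\mathrm{risk}(G_k)),\tag{5}$$
$$\#\{0\le t<n:\ r_t+a_k\psi(r_t)<e_k\}\le7Bk.\tag{6}$$

*Proof.* Fix $k$, write $x=x_k$, and condition on $\mathcal F_T$. Say that a number is *accurate* for the candidate $H_t$ if it lies within $a_k\psi(r_t)$ of $r_t$. Let $N$ be the number of candidates whose score is inaccurate.

Let $\bar\ell$ be the average loss of $H_t$ on one block, and let $\xi=\ell(H_t,Z)$. Splitting the loss at $b=b(H_t)$ and using $\beta k\le1/4$, we get
$$\mathbb E|\bar\ell-r_t|\le\sqrt{\mathrm{Var}(\xi\wedge b)/k}+2\,\mathbb E(\xi-b)_+\le\frac{\psi(r_t)}{\sqrt{\beta k}}.$$
By Markov's inequality, $\bar\ell$ is inaccurate with probability at most
$$\frac1{a_k\sqrt{\beta k}}\le\frac{x^{-4/B}}{16}=:\pi.\tag{7}$$
An inaccurate median requires more than $B/2$ inaccurate blocks, which has probability at most $(4\pi)^{B/2}=2^{-B}x^{-2}$. Since $n<10Bkx\le10px$, it follows that
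$$\mathbb P(N\ge p)\le\frac{\mathbb EN}p\le\frac{10\cdot2^{-B}}x.\tag{8}$$

If $N<p$, then (6) holds. Indeed, an index counted in (6) is not a candidate, or has an inaccurate score, or has a score below $e_k$ and so is on the list. There are at most $3Bk+p+p\le7Bk$ such indices.

It remains to bound the probability that the finalist's score is inaccurate. We distinguish two cases.

*The seed is not constant.* A nonconstant word of prime length $p$ has $p$ distinct cyclic shifts. The law of the seed is invariant under shifts, and the seed is independent of the scores. So, given the scores, each value of $u$ occurs together with a nonconstant seed with probability at most $1/p$. This case contributes at most $\mathbb EN/p$, which is bounded in (8).

*The seed is constant.* If the distribution of the examples has no atoms, this has probability zero. Otherwise, let $z^*$ be an atom of largest mass $\rho$, and put $s=\rho^k$. The seed is constant with probability
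$$\sum_z\mathbb P(Z=z)^p\le\rho^{p-1}\le s^B .$$
We claim that
$$\mathbb P(N\ge1)\le\big(4(1-s)\big)^{B/2}.$$
This is trivial if $s\le1/16$. Otherwise, a block consists entirely of copies of $z^*$ with probability $s>\pi$. By (7), the number $\ell(H_t,z^*)$ must then be accurate for *every* candidate $H_t$. If more than half of the blocks consist entirely of $z^*$, these numbers are the scores, and $N=0$. The claim follows by a union bound over the sets of remaining blocks.

The seed is independent of $N$, and $4s^2(1-s)\le16/27$ on $[0,1]$. So this case contributes at most
$$\big(4s^2(1-s)\big)^{B/2}\le4\,(16/27)^{B/2-1}\,(\rho^k-\rho^{2k}).$$

Now remove the conditioning and sum over $k$. We have $\sum_k1/x_k\le2$. Since $\rho$ does not depend on $k$, the differences $\rho^k-\rho^{2k}$ telescope to at most $1$. The total failure probability is at most
$$40\cdot2^{-B}+7e^{-B/4}\le e^{-L},$$
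because $B\ge8L$ and $e^L\ge8$. ∎

We can now prove the main result.

**Theorem 4.** *Let the loss be nonnegative, and let the ensemble of an arbitrary on-line algorithm satisfy (2) for an envelope $\psi$. Let $\widehat H$ be selected by the rule above, which is given $n$, $\delta$ and $\psi$. There is a universal constant $C$ such that the following hold.*

*(i) For every fixed $R>0$,*
$$\mathbb P\Big(\mathrm{risk}(\widehat H)\ge R\ \text{ and }\ M_n<R-C\Delta(R)\Big)\le\delta .$$

*(ii) If $\psi$ is $\alpha$-regular, then*
$$\mathbb P\Big(\mathrm{risk}(\widehat H)>M_n+\frac C{1-\alpha}\,\Delta\big(\mathrm{risk}(\widehat H)\big)\Big)\le\delta .$$

*Proof.* If $n<45L$, then $45\Delta(R)\ge R$, and both statements are trivial. Otherwise, work on the event of Lemma 3. We show that
$$D(R)\le5000\,\Delta(R)\qquad\text{whenever }0<R\le\mathrm{risk}(\widehat H).\tag{9}$$

Fix such an $R$. By (5), $\mathrm{risk}(G_k)\le U_k$ for every $k$. The choice of $\widehat H$ then gives $R\le U_k$ for every $k$. If $r\ge R$ and $r-a_k\psi(r)\le e_k$, then
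$$R-a_k\psi(R)\le\frac Rr\big(r-a_k\psi(r)\big)\le e_k ,$$
because $\psi(r)/r$ is nonincreasing and $e_k\ge0$. Continuity covers the boundary case $R=U_k$. Thus $R-a_k\psi(R)\le e_k$ for all $k$.

Put $\tau_k=2a_k\psi(R)$. If $R-r_t>\tau_k$, then $\psi(r_t)\le\psi(R)$, and so
$$r_t+a_k\psi(r_t)<R-a_k\psi(R)\le e_k .$$
By (6),
$$\frac1n\#\{t:R-r_t>\tau_k\}\le\frac{7Bk}n\le\frac7{5x_k}.\tag{10}$$
With $k$ ranging over powers of two,
$$(R-r_t)_+\le\tau_K+\sum_{2\le k\le K}\tau_{k/2}\,\mathbf 1\{R-r_t>\tau_k\}+R\,\mathbf 1\{R-r_t>\tau_1\}.$$
Average over $t$, and use (10) and $a_k\le152\,x_k^{3/4}$. This gives
$$D(R)\le\psi(R)\Big(304+426\sum_{j\ge0}2^{-j}\,2^{3(j+1)/4}\Big)+63\beta R\le5000\,\Delta(R),$$
which is (9).

Part (i) follows from (9) and Proposition 2(a). Part (ii) follows from (9) and Proposition 2(b) at $R=\mathrm{risk}(\widehat H)$, the case of zero risk being trivial. In either case the failure probability is at most $5e^{-L}\le\delta$. ∎

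For sub-root envelopes, the bound can be written in terms of observable quantities.

**Corollary 5.** *In Theorem 4, let $\psi$ be sub-root, let $r_\psi=\sup\{r:r\le\psi(r)\}$, and let $n\ge CL$. Then, with probability at least $1-\delta$,*
$$\mathrm{risk}(\widehat H)\le M_n+C\big(\psi(M_n)+\beta M_n+r_\psi\big).$$

*Proof.* Write $R=\mathrm{risk}(\widehat H)$. Theorem 4(ii) gives $R\le M_n+c\Delta(R)$ for a universal $c\ge1$, and we may assume $c\beta\le1/4$. If $R\le2M_n$, then $\Delta(R)\le2\Delta(M_n)$ and we are done. Otherwise $R\le4c\psi(R)$. Then $R'=R/(4c)^2$ satisfies $\psi(R')\ge\psi(R)/(4c)\ge R'$, so $R\le16c^2r_\psi$. ∎

Here are three applications. In each, the stated condition holds for $\xi=\ell(h,Z)$ and $r=\mathrm{risk}(h)$, for every hypothesis $h$ in the ensemble, and its parameters are known.

*Finite variance.* If $\mathrm{Var}\,\xi\le\sigma^2+\nu r$, take $\psi(r)=\sqrt{\beta(\sigma^2+\nu r)}$. Then $r_\psi\le\sigma\sqrt\beta+\nu\beta$, and we obtain (1).

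*Possibly infinite variance.* Let $\mathbb E|\xi-r|^p\le\sigma^p$ with $1<p\le2$ and $\sigma>0$. Put $g=\sigma\beta^{1-1/p}$ and truncate at $b=r+g/\beta$. Then
$$\mathbb E(\xi-b)_+\le g,\qquad\mathrm{Var}(\xi\wedge b)\le\sigma^p\max\{g/\beta,r\}^{2-p}.$$
So $\psi(r)=2g+g^{p/2}(\beta r)^{1-p/2}$ is a sub-root envelope satisfying (2). Since $\psi(r)\le3g+\beta r$,
$$\mathrm{risk}(\widehat H)\le(1+C\beta)M_n+C\sigma\beta^{1-1/p}.$$

*Higher moments.* Let $\mathbb E\xi^p\le s^p$ with $p>2$, and put $a=(p-2)/(p-1)$. Hölder's inequality gives $\mathbb E\xi^2\le r^as^{2-a}$. Hence
$$\mathrm{risk}(\widehat H)\le(1+C\beta)M_n+C\sqrt{\beta M_n^as^{2-a}}+Cs\beta^{1-1/p}.$$
So a bounded cumulative loss yields the rate $n^{-(1-1/p)}$, which is faster than $n^{-1/2}$.

The theorem of [2] also takes a minimum over the suffix averages $M_{t,n}=\frac1{n-t}\sum_{i=t}^{n-1}\ell_i$. To recover this feature, run the rule on each suffix, conditionally on $\mathcal F_t$, with confidence parameter $\delta/((t+1)(t+2))$. Then keep the output whose bound in Corollary 5 is smallest. For losses in $[0,1]$, where the bound is trivial on very short suffixes, this gives with probability at least $1-\delta$
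$$\mathrm{risk}(\widehat H)\le\min_{0\le t<n}\Big\{M_{t,n}+C\sqrt{\frac{M_{t,n}L_t}{n-t}}+\frac{CL_t}{n-t}\Big\},\qquad L_t=\ln\frac{8(t+1)(t+2)}\delta .$$
Up to a constant factor in the deviation terms, this implies the bound of [2] for every $t$.

## 4 Lower bounds

We first show that the width governs the lower deviations of every nonnegative distribution.

**Lemma 6.** *Let $\delta\le10^{-6}$ and $n\ge L$. Let $\bar\xi$ be the average of $n$ independent copies of a variable $\xi\ge0$ with finite mean $r$. Then*
$$\mathbb P\big(\bar\xi\le r-w(\xi)/6+\beta r\big)>\delta .$$

*Proof.* We may assume $r>0$. Let $P$ be the law of $\xi$, and put $\eta=\beta/8$. Choose $b$ with $P(\xi>b)\le\eta\le P(\xi\ge b)$. Let $Y=\xi\wedge b$ have mean $\mu$ and variance $v$, and put $s=\max\{\sqrt{v/\eta},r\}$. Since $\eta(b-\mu)^2\le v$ and $\mu\le r$, we have $|Y-\mu|\le s$.

Let $Q_0$ have density $1-(Y-\mu)/s\in[0,2]$ with respect to $P$. This density is at most $1$ on $\{\xi>b\}$, so $Q_0(\xi\le b)\ge1-\eta$. Let $Q$ be $Q_0$ conditioned on $\{\xi\le b\}$. The conditioning removes mass only where $Y$ is maximal. Hence
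$$\mathbb E_Q\xi\le\mathbb E_{Q_0}Y=\mu-\frac vs\le\mu-\sqrt{\eta v}+\frac{\eta r}4 ,$$
where the last step uses $v/s=\min\{\sqrt{\eta v},v/r\}$ and $v/r+\eta r/4\ge\sqrt{\eta v}$. Moreover,
$$\mathrm{Var}_Q\,\xi\le\frac{2v}{1-\eta}\le4v,\qquad\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2\le\frac{1+\eta}{(1-\eta)^2}\le e^{4\eta}.$$

Let $A=\{\bar\xi\le\mu-\sqrt{\eta v}/2+\eta r/4\}$. Cantelli's inequality gives $Q^n(A)\ge n\eta/(16+n\eta)\ge1/10$, since $L>15$. By the Cauchy–Schwarz inequality,
$$P^n(A)\ge Q^n(A)^2e^{-4n\eta}\ge e^{-L/2}/100>8e^{-L}=\delta .$$
Finally, $r-\mu=\mathbb E(\xi-b)_+$, so $r-\mu+\sqrt{\eta v}/2\ge w(\xi)/6$. ∎

Let $\mathcal P$ be a convex class of laws on $[0,\infty)$ with finite means, containing the point mass at $0$. For example, $\mathcal P$ may be defined by any collection of constraints $\mathbb E\phi(\xi)\le1$ with $\phi\ge0$ and $\phi(0)=0$. Define
$$\psi_{\mathcal P}(r)=\sup\{w(P):\ P\in\mathcal P,\ \mathrm{mean}(P)\le r\}.$$

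**Theorem 7.** *The function $\psi_{\mathcal P}$ is an envelope. So Theorem 4(i) holds with $\psi=\psi_{\mathcal P}$ whenever the loss of every hypothesis in the ensemble has its law in $\mathcal P$.*

*Conversely, let $\delta\le10^{-6}$, $n\ge L$ and $R>0$, and suppose that $\mathcal P$ contains a law of mean at least $2R$. Then there is such a learning problem on which every rule that selects from the ensemble satisfies*
$$\mathbb P\Big(\mathrm{risk}(\widehat H)\ge R\ \text{ and }\ M_n\le R-\psi_{\mathcal P}(R)/24+\beta R\Big)>\delta .$$

*Proof.* For fixed $b$, the variance of $\xi\wedge b$ is concave in the law of $\xi$, and $\mathbb E(\xi-b)_+$ is linear in it. So $w$ is a nonnegative concave function of the law. Mixing with the point mass at $0$ gives $\psi_{\mathcal P}(\theta r)\ge\theta\psi_{\mathcal P}(r)$ for $0\le\theta\le1$. Also, $\psi_{\mathcal P}$ is nondecreasing and $\psi_{\mathcal P}(r)\le r$. Hence it is an envelope.

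Choose $P_1\in\mathcal P$ with mean $m\le R$ and $w(P_1)\ge\psi_{\mathcal P}(R)/2$. By convexity, some $P_2\in\mathcal P$ has mean $2R-m$. The law $(P_1+P_2)/2\in\mathcal P$ has mean $R$ and width at least $\psi_{\mathcal P}(R)/4$. Let the on-line algorithm always output one hypothesis whose loss has this law, and apply Lemma 6. ∎

In particular, the margin $C\Delta(R)$ in Theorem 4(i) is optimal up to a constant factor at each such $R$ with $\psi_{\mathcal P}(R)\ge48\beta R$. A single rule attains it at all these levels.

The last step of our rule uses the envelope. The next theorem shows that some such knowledge is needed, in the spirit of the price of adaptivity in stochastic optimization [16]. A *validation rule* is a possibly randomized rule that picks an index using only the sample and the table of losses $\ell(H_t,Z_i)$. Our rule and that of [2] are validation rules.

**Theorem 8.** *Consider the guarantee*
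$$\mathbb P\big(\mathrm{risk}(\widehat H)>(1+\gamma)M_n+\lambda\sigma\big)\le\delta,\tag{11}$$
*required for all $\sigma\ge0$ and all problems with nonnegative loss in which every loss variance in the ensemble is at most $\sigma^2$. The rule is not given $\sigma$.*

*(a) If $C\max\{\delta,\beta\}\le\gamma\le1$, a deterministic validation rule achieves (11) with $\lambda=C\sqrt{L/(\gamma n)}$.*

*(b) If $\delta<1/4$ and $\ln(1/(4\delta))/n\le\gamma\le1$, every validation rule achieving (11) has*
$$\lambda\ge\sqrt{\frac{\ln(1/(4\delta))}{2\lceil\gamma n\rceil}} .$$

*Proof.* (a) Return $G_k$, where $x_k$ is the least power of two that is at least $12/\gamma$. For $C$ large enough, $x_k\le24/\gamma\le\min\{K,1/\delta\}$. So this finalist exists, and $x_k^{4/B}\le e^{1/2}$, which gives $a_k=O(\gamma^{-1/2})$.

Apply Lemma 3 and Proposition 2(b) with the constant envelope $\psi=\sigma\sqrt\beta$ and $\alpha=0$. Let $R=\mathrm{risk}(G_k)$. By (5), $R-a_k\psi\le e_k$, so (10) holds for this $k$. Therefore $D(R)\le2a_k\psi+7R/(5x_k)$, and
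$$R\le M_n+(63+4a_k)\sigma\sqrt\beta+\Big(63\beta+\frac{14}{5x_k}\Big)R .$$
The last bracket is at most $\gamma/2$, and $1/(1-\gamma/2)\le1+\gamma$. This proves (a).

(b) Put $m=\lceil\gamma n\rceil$ and $q=\ln(1/(4\delta))/(2m)\le1/2$, and suppose that $\lambda<\sqrt q$. Let the instances be uniform on $[0,1]$, and let the loss equal the prediction, which is a nonnegative number. Consider two on-line algorithms. Both output $H_t\equiv1$ for $t<n-m$. For $t\ge n-m$, the first outputs $H_t\equiv0$, and the second outputs
$$H_t(x)=b\,\mathbf 1\big\{x\le q,\ x\notin\{X_1,\dots,X_{n-m}\}\big\}.$$
Choose $b$ so large that $bq>1+\lambda b\sqrt q$.

Let $F$ be the event that the last $m$ instances all exceed $q$. Then $\mathbb P(F)\ge e^{-2qm}=4\delta$. On $F$ the two tables of losses coincide, and $(1+\gamma)M_n\le1-\gamma^2<1$.

On $F$, an index $t<n-m$ violates the bound in (11) for the first algorithm, where $\sigma=0$. An index $t\ge n-m$ violates it for the second, where $\sigma=b\sqrt q$ and the risk is $bq$. The two failure probabilities thus sum to at least $4\delta$, which contradicts (11). ∎

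## 5 Conclusions and open problems

The average on-line loss certifies the risk of a deterministically selected hypothesis for unbounded nonnegative losses, given a bound on their tails. At a fixed risk level, and in the range of Theorem 7, the certificate is essentially as good as it would be for an algorithm that never changed its hypothesis. For bounded losses, the results also answer the questions in [2] about the logarithmic terms and about lower bounds.

Three questions remain open. First, the uniform bound of Theorem 4(ii) needs $\alpha<1$. For the scale-free condition $\mathrm{Var}\le\kappa^2\,\mathrm{risk}^2$, we have only the fixed-level bound (i). Second, Theorem 7 does not determine the best margin when $\psi_{\mathcal P}(R)$ is of smaller order than $\beta R$. Third, we do not know the optimal constants.
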